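\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp population-size thresholds for Maximum Entropy models\\ of weakly coupled spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-order Maximum Entropy models describe small groups of recorded neurons well, although the exact potential of a spiking network has interactions of all orders. We determine how large the group may be. We consider discrete-time Generalized Linear networks of $N$ neurons, with any wiring and any finite memory. Their firing probabilities are smooth and bounded away from $0$ and $1$, and their synaptic matrices have total operator norm below a small constant independent of $N$. For the equal-time patterns of $n$ randomly recorded neurons, the pairwise model has mean Kullback--Leibler error $O(n^3/N^2)$, so it is asymptotically exact for $n\ll N^{2/3}$. The triplet model is asymptotically exact for $n\ll N^{3/4}$. Both exponents are optimal over this class of networks. The exact potential is within mean square error $O(n^{k+1}/N^k)$ of a polynomial of degree $k$, which suggests the exponent $k/(k+1)$ for the model of order $k$. We prove that this fails for every $k\ge4$. In particular, the optimal exponent for orders four and five is still $3/4$.
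\end{abstract}

\section*{I. INTRODUCTION}

A multi-electrode array records a few neurons out of a much larger network. The Maximum Entropy (MaxEnt) model of order $k$ describes their spike patterns by the distribution of largest entropy that reproduces all correlations among at most $k$ cells. The pairwise, or Ising, model is very accurate for about ten retinal cells \cite{schneidman,shlens}. Its errors become visible in larger populations, and further constraints are then added \cite{ganmor,tkacik14}.

It is not clear why the dynamics of a network should produce so simple a law. Cofr\'e and Cessac \cite{cc} computed the exact MaxEnt potential of a neuro-mimetic model from its transition probabilities. They argued that its exponentially many coefficients are generically nonzero. They left open whether these coefficients become unimportant as the degree grows, and what accounts for the success of pairwise models.

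Part of the answer is known when spikes are rare. Roudi, Nirenberg and Latham \cite{roudi} found, by a perturbation expansion, that the errors of the independent and pairwise models grow like $n^2$ and $n^3$ with the number $n$ of recorded cells. Their expansion requires the whole recorded population to emit much less than one spike per bin. The effect of hidden cells was expanded in a related regime in \cite{tkacik09}, and small networks were studied in \cite{barreiro,merchan}. Sharp rigorous thresholds are available at order one. Typical marginals of size $o(\sqrt N)$ are nearly independent for smooth strongly log-concave measures \cite{al}, and for spin systems satisfying a Poincar\'e inequality \cite{hs}. Under weak dependence one can also approximate observables by polynomials of low degree \cite{cgmv}. As we shall see, approximating a potential in this sense does not control its Gibbs distribution. We know of no earlier sharp threshold for a MaxEnt model of order larger than one.

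Here we use the recorded fraction $n/N$ as the small parameter, and we do not assume that spikes are rare. Throughout, the network is a Generalized Linear Model (GLM) with smooth firing probabilities bounded away from $0$ and $1$. It is weakly coupled in operator norm. The recorded neurons are chosen at random, and we model their pattern in one time bin. We address three questions.

\medskip
\noindent\textit{\textbf{Question 1:} In the exact potential of the recorded neurons, how fast does the contribution of the monomials decrease with their degree?}
\medskip

For each fixed $k$, a polynomial of degree $k$ approximates the potential with mean square error $O(N(n/N)^{k+1})$. No coefficient needs to vanish, and no tuning of the synapses is needed.

\medskip
\noindent\textit{\textbf{Question 2:} How many neurons can be recorded before the pairwise model, or the triplet model, stops being exact?}
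\medskip

The limits for this class of networks are $N^{2/3}$ and $N^{3/4}$. Below them, the Kullback--Leibler divergence for the entire recorded population tends to zero, so the model predicts the probability of every event up to a vanishing error. Above them, there are networks in the class for which the divergence tends to infinity.

\medskip
\noindent\textit{\textbf{Question 3:} Does the sequence of exponents $1/2,\ 2/3,\ 3/4$ continue, as the answer to Question 1 suggests?}
\medskip

It does not. For every $k\ge4$ the exponent is strictly smaller than $k/(k+1)$, and at orders four and five it remains $3/4$. The constraints can be satisfied by very rare patterns at almost no cost in entropy. This mechanism is a high-dimensional counterpart of a degeneracy found by Junk in moment closures for gases \cite{junk}.

Section II defines the model, states the theorems and establishes the properties of the Gibbs distribution that we need. Section III answers Question 1 and proves the positive half of the answer to Question 2. Section IV analyses a family of networks that gives the lower bounds. Section V draws the consequences for Question 3.

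\section*{II. SETTING}

Let $\omega_i(t)\in\{0,1\}$ indicate a spike of neuron $i\in\{1,\dots,N\}$ in bin $t$. Given the past, the neurons fire independently, with probabilities
\begin{equation}\label{glm}
P[\,\omega_i(t)=1\mid\text{past}\,]=f_i\Big(I_i+\sum_{\tau=1}^{D}\sum_{j=1}^N W^{(\tau)}_{ij}\,\omega_j(t-\tau)\Big).
\end{equation}
The constant stimuli $I_i$ and the finite memory depth $D$ are arbitrary. We assume that $\delta\le f_i\le1-\delta$ for some $\delta\in(0,1/2)$, and that the first four derivatives of each $f_i$ are bounded by $1$. The \emph{coupling} of the network is
$$
w=\sum_{\tau=1}^D\|W^{(\tau)}\|,
$$
where $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A bound on $w$ allows sparse networks with synapses of order one. It also allows dense recurrent networks with $D=1$ and independent centered Gaussian synapses of variance $J^2/N$, for which $w\to2J$.

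The Markov chain \eqref{glm} has a unique stationary law. Let $\mu$ be the corresponding law of one pattern $x=2\omega(t)-1\in\{-1,1\}^N$, and let $\mu[F]$ denote an average. Each neuron belongs to the recorded set $O$ independently with probability $p\le1/2$, and we put $n=pN$. The symbol $\E$ denotes the average over $O$. The marginal of $\mu$ on $O$ is $\mu_O$, and its \emph{exact potential} is $H_O=\log\mu_O$.

A polynomial $Q$ in $(x_i)_{i\in O}$ defines a Gibbs distribution $\nu_Q\propto e^Q$. The error of the MaxEnt model of order $k$ is
$$
\cE_k=\min_{\deg Q\le k}\KL(\mu_O\,\|\,\nu_Q).
$$
The minimizing distribution is the one of largest entropy among those with the same moments as $\mu_O$ up to order $k$. Its entropy exceeds that of $\mu_O$ by exactly $\cE_k$.

\begin{theorem}\label{thm1}
For every $\delta$ there are $w_0>0$ and constants $C_1,C_2,\dots$ such that every network \eqref{glm} with $w\le w_0$ satisfies
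\begin{equation}\label{main0}
\E\min_{\deg Q\le k}\mu\big[(H_O-Q)^2\big]\le C_k\frac{n^{k+1}}{N^k}\qquad\text{for all }k\ge1,
\end{equation}
and
\begin{equation}\label{main}
\E\,\cE_1\le C_1\frac{n^2}{N},\qquad
\E\,\cE_2\le C_2\frac{n^3}{N^2},\qquad
\E\min(1,\cE_3)\le C_3\frac{n^4}{N^3}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Let $d=3$, or let $d\ge4$ be even. There is $\delta>0$ such that, for every sufficiently small $w>0$, there are constants $c,C>0$ and networks \eqref{glm} with $D=1$ and coupling $w$, one for each large $N$, with the following property. If $N^{1-1/d}\ll n\ll N$, then with probability tending to one
\begin{align}
d=3:&\qquad \cE_2\ge c\,\frac{n^3}{N^2},&& \cE_1-\cE_3\le C\frac{n}{\sqrt N};\label{low3}\\
d\text{ even}:&\qquad \cE_{d+1}\ge c\,\frac{n^d}{N^{d-1}},&& \cE_1-\cE_{d+1}\le C\sqrt{\frac nN}.\label{lowd}
\end{align}
\end{theorem}

\subsection*{Smooth potentials}

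Let $x^i$ be $x$ with its $i$th coordinate reversed, and put $F^i(x)=F(x^i)$. The discrete derivative is $\partial_iF=x_i(F-F^i)/2$. We write $\partial_S=\prod_{i\in S}\partial_i$ and $\nabla F=(\partial_iF)_i$. The Hessian $\nabla^2F=(\partial_{ij}F)_{ij}$ has zero diagonal. A distribution $e^H$ on a cube is \emph{$(B,\beta)$-smooth} if
$$
|\partial_iH(x)|\le B,\qquad \|\nabla^2H(x)\|\le\beta\qquad\text{for all }i\text{ and }x .
$$
Conditioning on some of the coordinates preserves this property. In Sections II and III, $B=\frac12\log\frac{1-\delta}{\delta}$, and constants depend only on $\delta$ and on their subscripts.

We shall often use the following rule. The rows and columns of a matrix $A$ have Euclidean norm at most $\|A\|$. By the Schur test, a matrix with entries $O(A_{ij}^2)$ therefore has norm $O(\|A\|^2)$. Hence, if $\|A\|\le1$ and $a_i,a'_j$ are bounded,
\begin{equation}\label{schur}
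A'_{ij}=a_iA_{ij}a'_j+O(A_{ij}^2)\quad\Longrightarrow\quad\|A'\|\le C\|A\|.
\end{equation}
This applies to the chain rule $\partial_jG(F_i)=G'(F_i)\partial_jF_i+O((\partial_jF_i)^2)$. Note also that deleting the diagonal of a matrix at most doubles its norm.

\subsection*{From the network to a smooth potential}

We use Theorem 2 of Anari, Jain, Koehler, Pham and Vuong \cite{ajkpv}. It implies that if $\pi\propto e^{\cH}$ on a cube, and $\max_x\|\nabla^2\cH(x)\|$ is below an absolute constant, then
\begin{equation}\label{aj}
\Var_\pi F\le C\,\pi[|\nabla F|^2]\qquad\text{for all }F,
\end{equation}
with $C$ absolute. No bound on $\nabla\cH$ is required.

\begin{lemma}\label{net}
If $w$ is small enough in terms of $\delta$, every marginal $\mu_O$ is $(B,Cw^2)$-smooth.
\end{lemma}

\begin{proof}
Start the network from a fixed history and run it up to time $t_0$. Index the spins by sites $a=(i,t)$. The argument of $f_i$ at site $a$ is $u_a=\sum_bA_{ab}x_b+\text{const}$, where $A_{aa}=0$ and $\|A\|\le w$. The log-probability of the spike train is the sum over time of the normalized potentials of \cite{cc}:
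$$
\cH(x)=\sum_a\big[\zeta_a(u_a)+x_a\gamma_a(u_a)\big],\qquad
\zeta_a=\tfrac12\log\big(f_i(1-f_i)\big),\quad \gamma_a=\tfrac12\log\frac{f_i}{1-f_i}.
$$
Fix $x$ and put $G_a=\zeta_a''+x_a\gamma_a''$. For $b\ne c$,
$$
\partial_{bc}\cH=\partial_c\gamma_b(u_b)+\partial_b\gamma_c(u_c)
+\sum_aA_{ab}A_{ac}\int_0^1\!\!\int_0^1G_a(u_a-2sx_bA_{ab}-2s'x_cA_{ac})\,ds\,ds' .
$$
The first two terms give a matrix of norm $O(w)$, by \eqref{schur}. In the third, use
$$
G(u+v+v')=G(u+v)+G(u+v')-G(u)+O(|vv'|).
$$
The main part is $\tilde A^{\top}A+A^{\top}\tilde A-A^{\top}\mathrm{diag}(G_a(u_a))A$, where $\tilde A_{ab}=G_a(u_a)A_{ab}+O(A_{ab}^2)$. The remainder has entries $O(\sum_aA_{ab}^2A_{ac}^2)$, so its row and column sums are $O(w^4)$. Thus $\|\nabla^2\cH\|\le Cw$.

Fix the pattern $y$ of $O$ at time $t_0$, and let $\pi$ be the conditional law of all other spins. It satisfies \eqref{aj}. No $u_a$ depends on the spins at time $t_0$. Writing $i$ for $(i,t_0)$, the potential $H$ of $y$ therefore obeys
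$$
e^{-2y_i\partial_iH}=\pi\big[e^{-2y_i\gamma_i(u_i)}\big],\qquad
e^{4y_iy_j\partial_{ij}H}=1+\Cov_\pi(\ell_i,\ell_j)\quad(i\neq j),
$$
where $\ell_i=e^{-2y_i\gamma_i(u_i)}/\pi[e^{-2y_i\gamma_i(u_i)}]$. The first identity gives $|\partial_iH|\le B$. By \eqref{schur}, the matrix $(\partial_b\ell_i)$ has norm $O(w)$. By \eqref{aj}, the covariance matrix of the $\ell_i$ then has norm $O(w^2)$. The second identity and \eqref{schur} give $\|\nabla^2H\|\le Cw^2$. Finally let $t_0\to\infty$.
\end{proof}

From now on $\beta>0$ is a small number depending only on $\delta$. We choose $w_0$ so that all marginals are $(B,\beta)$-smooth. Constants $C$ do not depend on the choice of $\beta$, whereas constants $C'$ may.

\subsection*{Variance and entropy}

Put $\cG(F)=\sum_i\cG_i(F)$, where $\cG_i(F)=\min\{1,(F-F^i)_+^2\}$. The next lemma is a tool. Its proof combines a Bakry--\'Emery computation \cite{be}, a transport-information bound in the spirit of \cite{glwy}, and a passage from conditional bounds to entropy in the spirit of \cite{marton}.

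\begin{lemma}\label{fi}
Let $\mu=e^H$ be any $(B,\beta)$-smooth distribution on $\{-1,1\}^V$, and let $K=16\cosh^2B$. For every $F$,
\begin{gather}
\Var_\mu F\le4\,\mu[|\nabla F|^2],\label{poinc}\\
\mu[Fe^F]-\mu[e^F]\log\mu[e^F]\le K\,\mu[e^F\cG(F)].\label{lsi}
\end{gather}
\end{lemma}

\begin{proof}
The conditional mean of $x_i$ given the other spins is $b_i=\tanh\partial_iH$. By \eqref{schur}, $\|(\partial_jb_i)\|\le C\beta$. The heat-bath generator
$$
\cL F=\sum_i(b_i-x_i)\partial_iF=\sum_ic_i(F^i-F),\qquad c_i\ge c_*=(1-\tanh B)/2,
$$
is reversible for $\mu$. The product rule $\partial_j(FG)=F\partial_jG+G\partial_jF-2x_j\partial_jF\partial_jG$ gives
$$
\partial_j\cL F=\cL\partial_jF-\partial_jF+\sum_i\partial_jb_i\,(\partial_iF-2x_j\partial_{ij}F).
$$
Consequently
\begin{align*}
\cL|\nabla F|^2-2\nabla F\cdot\nabla\cL F
&=2|\nabla F|^2+\sum_{ij}\Big[4c_i(\partial_{ij}F)^2-2\,\partial_jb_i\,\partial_jF\,(\partial_iF-2x_j\partial_{ij}F)\Big]\\
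&\ge(2-C\beta-C\beta^2/c_*)|\nabla F|^2\ \ge\ |\nabla F|^2 .
\end{align*}
Let $P_t=e^{t\cL}$. Differentiating $P_s|\nabla P_{t-s}F|^2$ in $s$ gives $|\nabla P_tF|^2\le e^{-t}P_t|\nabla F|^2$. Since $\Var_\mu F=4\int_0^\infty\sum_i\mu[c_i(\partial_iP_tF)^2]\,dt$, we obtain \eqref{poinc}.

Now let $\rho=g\mu$ be the probability with $g\propto e^F$. For a unit vector $v$, put $U=\int_0^\infty P_t\big(v\cdot(x-\mu[x])\big)dt$. Then $|\nabla U|\le2$, and reversibility gives
$$
v\cdot(\rho[x]-\mu[x])=-\mu[g\,\cL U]=\sum_i\mu\big[c_i(g-g^i)_+(U-U^i)\big]\le4\,\rho\big[\cG(F)^{1/2}\big].
$$
The same argument applies after conditioning on $x_A$, for any $A\subset V$. Hence
$$
\sum_{i\notin A}\big(\rho[x_i|x_A]-\mu[x_i|x_A]\big)^2\le16\sum_{i\notin A}\rho[\cG_i(F)\,|\,x_A].
$$
The divergence between the two conditional laws of $x_i$ is at most their $\chi^2$ distance. This is at most $\cosh^2B$ times the squared difference of their means. Apply the chain rule for $\KL(\rho\|\mu)$ in a uniformly random order of $V$. Each of the $|V|$ steps contributes at most $K\rho[\cG(F)]/|V|$ on average. Their sum gives \eqref{lsi}.
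\end{proof}

Iterating \eqref{poinc}, as is usual in higher-order concentration \cite{gss}, gives
\begin{equation}\label{iter}
\mu[F^2]\le C_s\Big(\sum_{|S|<s}\mu[\partial_SF]^2+\sum_{|S|=s}\mu[(\partial_SF)^2]\Big).
\end{equation}

\section*{III. METHOD}

The squared interactions of a given order in the whole network sum to $O(N)$, even after conditioning. A given set of $k+1$ neurons is recorded with probability $p^{k+1}$. These two facts lead to \eqref{main0}. We then pass from potentials to Gibbs distributions, one degree at a time.

\subsection*{Hierarchy of interactions}

For a set $S$ of neurons, define the function $\phi_S$ and the number $J_S$ by
$$
\phi_S=\sum_{A\subset S}(-1)^{|S\setminus A|}H_A,\qquad J_S=\partial_SH_S=\partial_S\phi_S .
$$
Arrays indexed by neurons are set to zero when two indices coincide. For an array with three indices, $T(v)$ is the matrix $(\sum_iv_iT_{ijk})_{jk}$, and $T(u,v,z)=\sum T_{ijk}u_iv_jz_k$.

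\begin{lemma}\label{inter}
For any $(B,\beta)$-smooth distribution $\mu$ on $\{-1,1\}^V$, every $r\ge2$ and every vector $v$,
\begin{gather}
\sum_{|S|=r}\|\phi_S\|_\infty^2\le C_r|V|,\label{phisum}\\
\|(J_{ij})\|\le C\beta,\qquad\sum_{jk}\Big(\sum_iv_iJ_{ijk}\Big)^2\le C\beta^2|v|^2 .\label{Jnorm}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: cumulants.} Let $m=\mu[x]$, and let $\kappa_U$ be the joint cumulant of $(x_i)_{i\in U}$. The Wick polynomial $\mathsf W_U$ is the derivative of $e^{t\cdot x}/\mu[e^{t\cdot x}]$ at $t=0$, taken once in each $t_j$ with $j\in U$. It has mean zero when $U\ne\emptyset$, and $\partial_j\mathsf W_U=\mathsf W_{U\setminus j}$ for $j\in U$. By \eqref{iter}, $\mu[(\sum_{|U|=s}a_U\mathsf W_U)^2]\le C_s\sum a_U^2$. By duality, for $s\geq 1$,
$$
\sum_{|U|=s}\mu[F\,\mathsf W_U]^2\le C_s\Var_\mu F .
$$
For $i\notin U$ we have $\kappa_{U\cup i}=\mu[x_i\mathsf W_U]=\mu[b_i\mathsf W_U]$. Moreover $\Var(\sum v_ib_i)\le C\beta^2|v|^2$ by \eqref{poinc}. Apply the last display to $F=\sum v_ib_i$, and apply it to each $b_i$ to remove the terms with $i\in U$. This gives
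\begin{equation}\label{cum}
\sum_{|U|=s}\Big(\sum_{i\notin U}v_i\kappa_{U\cup i}\Big)^2\le C_s\beta^2|v|^2,
\qquad\text{hence}\qquad
\max_i\sum_{U\ni i,\ |U|=s+1}\kappa_U^2\le C_s\beta^2 .
\end{equation}

\emph{Step 2: proof of \eqref{phisum}.} Fix $S$ of size $r$ and a pattern $y$ on $S$. Put $a_i=y_i/(1+y_im_i)$, so that $\one_{x_i=y_i}/\mu_i(y_i)=1+a_i(x_i-m_i)$. For $A\subset S$, the moment-cumulant formula gives
$$
\frac{\mu_A(y)}{\prod_{i\in A}\mu_i(y_i)}=\Xi_A(z):=\sum_{\mathcal U}\prod_{U\in\mathcal U}z_U,\qquad z_U=\kappa_U\prod_{i\in U}a_i .
$$
Here $\mathcal U$ runs over families of disjoint subsets of $A$ of size at least two, including the empty family. Thus $\phi_S=\sum_A(-1)^{|S\setminus A|}\log\Xi_A(z)$. This expression vanishes whenever the sets with $z_U\neq0$ do not connect all of $S$, since every $\Xi_A$ then factorizes over a fixed splitting of $S$.

At the actual value of $z$, all coordinates are bounded and $\Xi_A\ge c_r>0$. Choose $\eta>0$, depending only on $r$ and $B$, so that moving each coordinate by at most $3\eta$ changes each $\Xi_A$ by at most $c_r/2$. Freeze the coordinates with $|z_U|>\eta$. As a function of the others, $\phi_S$ is analytic and bounded on the complex polydisc of radius $2\eta$ about zero. By the vanishing just noted, the variables of each monomial in its Taylor series, together with the frozen sets, connect $S$. Cauchy's estimate and the lower bound on the frozen coordinates give
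$$
|\phi_S(y)|\le C_r\sum_{\mathcal C}\prod_{U\in\mathcal C}|\kappa_U|,
$$
where $\mathcal C$ runs over the families of subsets of size at least two that connect $S$.

There are boundedly many types of family. For each type, order its sets so that each meets an earlier one. Sum $\prod\kappa_U^2$ over the neurons, beginning with those that first occur in the last set. By \eqref{cum}, each set except the first costs a constant, and the first costs $C_r|V|$.

\emph{Step 3: proof of \eqref{Jnorm}.} Let $G_i(s)=\operatorname{artanh}(m_i+s)$. Then
$$
J_{ij}=\partial_jG_i(a_j\kappa_{ij})=\frac{\kappa_{ij}}{(1-m_i^2)(1-m_j^2)}+O(\kappa_{ij}^2),
$$
so the first bound follows from \eqref{cum} and \eqref{schur}. Computing $\mu[x_i|y_j,y_k]$ in the same way gives
$$
J_{ijk}=\partial_{jk}G_i(a_j\kappa_{ij}+a_k\kappa_{ik}+e_{ijk}),\qquad
e_{ijk}=\frac{a_ja_k\big[\kappa_{ijk}-\kappa_{jk}(a_j\kappa_{ij}+a_k\kappa_{ik})\big]}{1+a_ja_k\kappa_{jk}} .
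$$
All these arguments are $O(\beta)$. Functions of $y_j$ alone, or of $y_k$ alone, are killed by $\partial_{jk}$. By Taylor's formula, $J_{ijk}$ is therefore a signed average, over the four values of $(y_j,y_k)$, of
$$
G_i'(0)e_{ijk}+G_i''(0)a_ja_k\kappa_{ij}\kappa_{ik}+O(s_{ijk}t_{ijk}),
$$
where $s_{ijk}=|\kappa_{ij}|+|\kappa_{ik}|+|e_{ijk}|$ and $t_{ijk}=|e_{ijk}|+|\kappa_{ij}\kappa_{ik}|$.

Call an array good if it satisfies the second bound in \eqref{Jnorm}. Multiplication by a bounded function of $i$, or of $(j,k)$, preserves this property. Write $\kappa=(\kappa_{ij})$. The array $\kappa_{ijk}$ is good by \eqref{cum}. So is $\kappa_{ij}\kappa_{ik}$, because $\|\kappa\,\mathrm{diag}(v)\kappa\|_F\le\|\kappa\|^2|v|$. So is $\kappa_{ij}\kappa_{jk}$, because its contraction with $v$ is $\kappa_{jk}((\kappa v)_j-v_k\kappa_{jk})$. Hence $e_{ijk}$ is good. It follows that $\sum_is_{ijk}^2\le C$ and $\sum_{jk}t_{ijk}^2\le C\beta^2$. The Cauchy--Schwarz inequality in $i$ now shows that the remainder is good.
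\end{proof}

\subsection*{The approximating potential}

We return to the network. For $|S|=k$, define a coefficient that does not depend on the recorded set, and the corresponding error:
$$
T_S=\E\,\mu[\partial_SH_{O\cup S}],\qquad
\sigma^2=\sum_{S\subset O,\ |S|=k}\mu\big[(\partial_SH_O-T_S)^2\big].
$$
A superscript $x_A$ will denote an interaction of the conditional law $\mu(\cdot|x_A)$. The function $\partial_SH_{O\cup S}$ depends only on $O\setminus S$ and $x_{O\setminus S}$. Therefore
$$
T_S=(1-p)^{-k}\,\E\,\mu\big[\one_{S\cap O=\emptyset}\,J_S^{x_O}\big],\qquad
\E\sigma^2=p^k\sum_{|S|=k}\Var(\partial_SH_{O\cup S}),
$$
where the variance is over both $O$ and $x$. By the first formula, $T$ inherits the bounds \eqref{Jnorm} when $k=2,3$.

Let $l\notin S$, $S'=S\cup l$ and $A=O\setminus S'$. Adding $l$ to the recorded set changes $\partial_SH_{A\cup S}$ by $\partial_S\phi_{S'}^{x_A}$. If $l$ is recorded, the derivative in $x_l$ is $\partial_{S'}\phi^{x_A}_{S'}$. Both are bounded by $\|\phi_{S'}^{x_A}\|_\infty$. Use \eqref{poinc} for the variance in $x$, and the Efron--Stein inequality for the variance in $O$ of the conditional mean. We get
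$$
\Var(\partial_SH_{O\cup S})\le5p\sum_{l\notin S}\E\,\mu\big[\|\phi_{S'}^{x_A}\|_\infty^2\big].
$$
Summing over $S$ and applying \eqref{phisum} to $\mu(\cdot|x_O)$ gives
\begin{equation}\label{sigma}
\E\sigma^2\le5(k+1)\Big(\frac p{1-p}\Big)^{k+1}\E\,\mu\Big[\sum_{\substack{|S'|=k+1\\S'\cap O=\emptyset}}\|\phi_{S'}^{x_O}\|_\infty^2\Big]\le C_kNp^{k+1}.
\end{equation}

Let $Q$ be the polynomial of degree at most $k$ on $O$ whose coefficients of degree $k$ are the $T_S$. Choose its other coefficients, by decreasing degree, so that $R=H_O-Q$ satisfies $\mu[\partial_SR]=0$ for all $|S|<k$, including $S=\emptyset$. Applying \eqref{iter} to $R$ and its derivatives gives
\begin{equation}\label{R}
\sum_{|S|\le k}\mu[(\partial_SR)^2]\le C_k\sigma^2 .
\end{equation}
Together with \eqref{sigma}, this proves \eqref{main0} and answers Question 1.

For Question 2, note that $\mu[R]=0$ implies
\begin{equation}\label{expm}
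\cE_k\le\KL(\mu_O\|\nu_Q)=\log\mu[e^{-R}].
\end{equation}
We must therefore control an exponential moment, to which rare patterns can contribute. Below, Lemma \ref{fi} is applied to $\mu_O$.

\subsection*{Degrees 1 and 2: the independent and Ising models}

Here $\|\nabla^2R\|\le C\beta$ everywhere, and we can use the Herbst argument as in \cite{bg}. Let $Y=|\nabla R|^2$ and $\varphi(\lambda)=\log\mu[e^{\lambda Y}]$. Convexity gives $Y-Y^j\le4|(\nabla^2R\,\nabla R)_j|$, so $\cG(\lambda Y)\le C\beta^2\lambda^2Y$ for $\lambda\geq0$. Then \eqref{lsi} gives $(\varphi/\lambda)'\le C\beta^2\varphi'$. Integrating, we find $\varphi(8K)\le16K\mu[Y]$ when $\beta$ is small.

For $0<\lambda\le1$, let $\nu_\lambda\propto e^{-\lambda R}\mu_O$ and $h(\lambda)=\KL(\nu_\lambda\|\mu_O)$. By \eqref{lsi} and the variational principle for entropy,
$$
h(\lambda)\le4K\lambda^2\nu_\lambda[Y]\le\tfrac12\lambda^2\big(h(\lambda)+\varphi(8K)\big).
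$$
Thus $h(\lambda)\le\lambda^2\varphi(8K)$, and
$$
\log\mu[e^{-R}]=\int_0^1\frac{h(\lambda)}{\lambda^2}\,d\lambda\le\varphi(8K)\le C\sigma^2 .
$$
This proves the first two bounds in \eqref{main}.

\subsection*{Degree 3: the triplet model}

The Hessian of a cubic polynomial can be large at some patterns, so the preceding argument no longer applies. We first show that random sampling reduces the growth of the cubic term to a quadratic one. The symmetrization follows the approach to random submatrices in \cite{rv}.

Let $\psi(s)=\max_{|u|\le1}(us-u^2/2)$. It equals $s^2/2$ for $|s|\le1$ and $|s|-1/2$ otherwise. It is convex and $1$-Lipschitz. We use two standard facts.
\begin{itemize}
\item \emph{Contraction} \cite{mz}. If the $\xi_i$ are independent and symmetric and $\chi$ is $1$-Lipschitz, then for any bounded family of vectors $v^\theta$ and numbers $c^\theta$,
$$\E\sup_\theta\Big[\sum_i\xi_i\chi(v_i^\theta)+c^\theta\Big]\le\E\sup_\theta\big[\xi\cdot v^\theta+c^\theta\big].$$
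\item \emph{Matrix Bennett inequality} \cite[Theorem 6.1]{tropp}. If the $X_i$ are independent centered symmetric $N\times N$ matrices with $\|X_i\|\le1$ and $\|\sum\E X_i^2\|\le s$, then $P[\|\sum X_i\|\ge t]\le2N(es/t)^t$.
\end{itemize}

\begin{lemma}\label{restr}
Let $T$ be a symmetric array on $\{1,\dots,N\}^3$ that vanishes when two indices coincide. Suppose that $\|T(v)\|_F\le|v|$ for all $v$, and that $Np^4\le1$. Then, with probability at least $1-CNp^4$,
$$
|T(u,v,z)|\le C(|u|^2+|v|^2+|z|^2)\qquad\text{for all }u,v,z\in[-1,1]^O .
$$
\end{lemma}

\begin{proof}
Let $O_1,O_2,O_3$ be independent copies of $O$. For $0\le j\le3$, put
$$
Z_j(\lambda)=\E\sup\big[T(v_1,v_2,v_3)-\lambda(q_1+q_2+q_3)\big].
$$
For $s>j$, the vector $v_s$ ranges over $[-1,1]^{O_s}$ and $q_s=|v_s|^2$. For $s\le j$, it ranges over $[-p,p]^N$ and $q_s=|v_s|^2/p$. In both cases $|v_s|^2\le\min(q_s,N)$.

Fix the other two vectors $v',v''$, and let $g=T(\cdot,v',v'')$. The supremum over $v_{j+1}$ contributes $\sum_{i\in O_{j+1}}\chi(g_i)$, where $\chi(s)=2\lambda\psi(s/2\lambda)$ is $1$-Lipschitz. Let $\xi$ be the difference of the indicator vectors of two independent copies of $O$. By Jensen's inequality and contraction, the expected supremum does not decrease if we replace this contribution by
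$$
\xi\cdot g+p\sum_i\chi(g_i).
$$
The second term equals $\sup_{v\in[-p,p]^N}(v\cdot g-\lambda|v|^2/p)$. The first is at most
$$
4(|v'|^2+|v''|^2)+N(\|T(\xi)\|-8)_+ .
$$
Hence $Z_j(\lambda)\le Z_{j+1}(\lambda-4)+\epsilon$, where $\epsilon=N\,\E(\|T(\xi)\|-8)_+$.

The slices $T_i=(T_{ijk})_{jk}$ satisfy $\|T_i\|\le1$. By symmetry, $v^{\top}\sum_iT_i^2v=\|T(v)\|_F^2\le|v|^2$. Bennett's inequality with $s=2p$ gives $P[\|T(\xi)\|\ge t]\le2Np^t$ for $t\ge8$. Thus $\epsilon\le3N^2p^8\le3Np^4$. On $[-p,p]^N$ we have
$$
T(v_1,v_2,v_3)\le p\sqrt N\,|v_1||v_2|=p^2\sqrt N\sqrt{q_1q_2}\le\sqrt{q_1q_2}.
$$
So $Z_3(1)=0$, and $Z_0(13)\le9Np^4$.

To return to a single set, color the indices independently and uniformly with three colors. Restrict $u,v,z$ to the first, second and third color respectively. On average this divides $T(u,v,z)$ by $27$, and each squared norm by $3$. For a fixed coloring, the three parts of $O$ are independent. Therefore
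$$
\E\sup_{u,v,z\in[-1,1]^O}\big[T(u,v,z)-117(|u|^2+|v|^2+|z|^2)\big]\le27Z_0(13).
$$
The supremum is nonnegative, so it is at most $1$ outside an event of probability $CNp^4$. This proves the claim when $|u|^2+|v|^2+|z|^2\ge1$. For smaller vectors, use $|T(u,v,z)|\le|u||v||z|$.
\end{proof}

We now prove the last bound in \eqref{main}. We may assume $Np^4\le1$. Take $k=3$, and fix $O$ for which Lemma \ref{restr} holds for $T/(C\beta)$. We show that $\cE_3\le C'\sigma^2$ whenever $\sigma$ is below a small constant. By \eqref{sigma} and Markov's inequality, this suffices. All indices now belong to $O$, and $m=\mu_O[x]$.

\medskip\noindent\emph{Step 1: typical patterns.} Since $\mu[\nabla^2R]=0$,
\begin{equation}\label{hess}
\nabla^2R(x)=\nabla^2H_O(x)-\mu[\nabla^2H_O]-T(x-m).
\end{equation}
Consider the convex set $\cK=\{z\in[-1,1]^O:\|T(z-m)\|\le3\beta\}$. It contains $m$ and every pattern with $\|\nabla^2R(x)\|\le\beta$. By \eqref{R}, $\mu(\cK^c)\le C'\sigma^2$.

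Let $\dd(x)$ be the Euclidean distance to $\cK$. It is convex and $1$-Lipschitz. Thus $\dd-\dd^j\le2|g_j|$, where $g$ is a subgradient with $|g|\le1$, chosen to be zero on $\cK$. The probabilities of $x$ and $x^j$ differ by a factor of at most $e^{2B}$. Hence \eqref{poinc} gives $\Var\dd\le C\mu(\cK^c)$. Also $\mu[\dd]^2\le\mu(\cK^c)\mu[\dd^2]$. For small $\sigma$ it follows that
\begin{equation}\label{dist}
\mu[\dd^2]\le C'\sigma^2 .
\end{equation}
Write $x$ as its projection on $\cK$ plus a vector in $[-2,2]^O$ of length $\dd(x)$. Then \eqref{hess} and Lemma \ref{restr} give, with $\eta=C\beta$,
\begin{equation}\label{form}
|v\cdot\nabla^2R(x)\,u|\le\tfrac12\eta\big(|u|^2+|v|^2+\dd(x)^2\big)\qquad\text{for all }u,v\in[-1,1]^O .
\end{equation}

\medskip\noindent\emph{Step 2: a function that bounds its own increments.} Let $\Gamma=\sum_i\psi(\partial_iR)$ and $u_i=\psi'(\partial_iR)$. Then $|u_i|\le1$ and $|u|^2\le2\Gamma$. Convexity gives $\Gamma-\Gamma^j\le2|(\nabla^2R\,u)_j|$. Optimizing \eqref{form} over $v$ gives
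$$
\sum_j\psi\big((\nabla^2R\,u)_j/\eta\big)\le\Gamma+\dd^2 .
$$
Define
$$
Y=\psi(R)+L\Gamma+L'\dd^2,\qquad L=96K,\quad L'=\frac1{192K}.
$$
By \eqref{R} and \eqref{dist}, $\mu[Y]\le C'\sigma^2$. Moreover
$$
(Y-Y^j)_+\le2|\partial_jR|+2L|(\nabla^2R\,u)_j|+4L'\dd\,|g_j| .
$$
We have $\psi(ts)\le\max(t,t^2)\psi(s)$ for $t\ge0$, and $\psi(s_1+s_2+s_3)\le3\sum\psi(s_i)$. So, for $\beta$ small enough,
$$
\sum_j\psi\big((Y-Y^j)_+\big)\le3\big[4\Gamma+2L\eta(\Gamma+\dd^2)+8L'^2\dd^2\big]\le\frac Y{4K}.
$$

\medskip\noindent\emph{Step 3: the exponential moment.} For $0\le\lambda\le1$ we have $\min(1,\lambda^2s^2)\le2\lambda\psi(s)$. Hence $F=\lambda Y$ satisfies $\cG(F)\le F/(2K)$. Put $Z(\lambda)=\mu[e^F]$. As long as $Z\le2$, inequality \eqref{lsi} gives
$$
\mu[Fe^F]\le2Z\log Z\le4(Z-1).
$$
Since $e^F-1\le e^8F+Fe^F/8$, this implies $Z-1\le2e^8\mu[Y]$. For small $\sigma$ the right side is less than $1$. The function $Z$ is continuous and $Z(0)=1$, so it cannot reach $2$ on $[0,1]$. Therefore $\mu[e^Y]-1\le C'\sigma^2$. By \eqref{expm},
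$$
\cE_3\le\mu[e^{-R}-1+R]\le C\,\mu[e^{\psi(R)}-1]\le C'\sigma^2 .
$$
This completes the proof of Theorem \ref{thm1}.\qed

\section*{IV. A NETWORK WITH DENSE COMMON INPUT}

We now prove Theorem \ref{thm2}. A layer of independent neurons drives a second layer through synapses of order $N^{-1/2}$. The inputs to different cells are uncorrelated, and their first non-Gaussian cumulant has order $d$. In this section constants may depend on $d$ and $w$.

\subsection*{The input variable}

\begin{lemma}\label{input}
Let $d=3$ or let $d\ge4$ be even. There is a finite sum $\xi=\sum_{l=1}^{\ell}c_l(\omega_l-q_l)$, with independent Bernoulli variables $\omega_l$ of parameters $q_l\in(0,1)$, whose cumulants satisfy
$$
k_2=1,\qquad k_s=0\ \text{ for }2<s<d,\qquad k_d>0 .
$$
For even $d$, it can be chosen symmetric.
\end{lemma}

For $d=3$, one cell with $q<1/2$ suffices. For $d=4$, one can take an excitatory and an inhibitory cell with opposite weights and $q=1/10$.

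\begin{proof}
Let $d$ be even. Consider sums of independent variables $c(\omega-\omega')$, where $\omega,\omega'$ are independent with the same parameter $q$. Their vectors $(k_4,k_6,\dots,k_d)$ form an additive semigroup $\Sigma$. Its generators are $(2c^s\mathsf k_s(q))_s$, where $\mathsf k_s(q)$ is the $s$th Bernoulli cumulant.

We have $\mathsf k_{s}=q(1-q)\mathsf k_{s-1}'$, and $\mathsf k_{s-1}$ vanishes at $0$ and $1$ for $s\ge3$. Also $\mathsf k_s(q)\sim q$ as $q\to0$. So each $\mathsf k_s$ with $s\ge4$ takes both signs. Letting $c\to\infty$, we see that no nonzero linear form is nonnegative on all generators. The convex cone that they span is therefore the whole space.

Fix a small $q$ and sum $d/2-1$ generators with distinct positive values of $c$. The Jacobian in these values is a nonzero multiple of a Vandermonde determinant. Hence $\Sigma$ contains a ball, with center $v$ and radius $\epsilon$ say, and so it contains the ball with center $jv$ and radius $j\epsilon$ for each integer $j\ge1$. Since $-v$ is a nonnegative combination of generators, $-jv$ stays within a bounded distance of $\Sigma$. Adding, we find that $\Sigma$ is the whole space. Choose the vector $(0,\dots,0,1)$ and normalize the variance.
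\end{proof}

\subsection*{The network and its moments}

Let $M=2^a$ be the largest power of two with $(\ell+1)M\le N$. For each $j\in\mathbb F_2^a$, take $\ell$ input neurons with constant firing probabilities $q_l$. At each time they produce an independent copy $\xi_j$ of $\xi$. For each $i\in\mathbb F_2^a$, take an output neuron that fires at the next time with probability $\frac12+\frac18\tanh(\varepsilon Z_i)$, where
$$
Z_i=M^{-1/2}\sum_jh_{ij}\xi_j,\qquad h_{ij}=(-1)^{i\cdot j}.
$$
Any remaining neurons are isolated and fire with probability $1/2$. This network has the form \eqref{glm}. The matrix $(M^{-1/2}h_{ij})$ is orthogonal, so the coupling is $w=\varepsilon(\sum c_l^2)^{1/2}$. We take it small enough for Lemmas \ref{net} and \ref{fi} to apply.

At equal times, the neurons outside the output layer are independent of each other and of that layer. They do not affect any $\cE_k$, so we remove them from $O$. With probability tending to one, $|O|\le2pM$, and we assume this below.

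Put $d^*=3$ if $d=3$, and $d^*=d+1$ otherwise. Let $g(z)=\frac14\tanh(\varepsilon z)$, and let $\langle\cdot\rangle$ denote a standard Gaussian average. Write $x^S=\prod_{i\in S}x_i$. We claim that, uniformly over sets of outputs with $1\le|S|\le d^*$,
\begin{equation}\label{mom}
\mu[x^S]=\theta\,\one\Big\{|S|=d,\ \sum_{i\in S}i=0\Big\}+O(M^{-|S|/2}),
\qquad\theta=k_d\,\langle g'\rangle^dM^{1-d/2}>0 .
\end{equation}

Let $r=|S|$ and $F(z)=\prod_{i\in S}g(z_i)$, so that $\mu[x^S]$ is the mean of $F(Z)$. The vectors $h_j=(h_{ij})_{i\in S}$ are equidistributed on a subgroup of $\{-1,1\}^r$. Group them into blocks of size $2^r$ with the same composition. Then $(Z_i)_{i\in S}$ is a normalized sum of $M/2^r$ independent, identically distributed, bounded vectors with identity covariance. Their law belongs to a finite list that does not depend on $M$.

For such sums, the mean of a smooth function with bounded derivatives is given to every order by the Edgeworth series, with no Cram\'er condition \cite{gh}. Thus, as an asymptotic series in $M^{-1/2}$,
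$$
\mu[x^S]\sim\Big\langle\exp\Big(\sum_{s\ge d}\frac{k_s}{s!}M^{1-s/2}\mathcal D_s\Big)F\Big\rangle,
\qquad\mathcal D_s=\frac1M\sum_j(h_j\cdot\nabla_z)^s .
$$
The constant term vanishes because $g$ is odd. The term of order $M^{-b/2}$ contains a number of derivatives with the parity of $b$, so it vanishes unless $b\equiv r\pmod2$. No term has $0<b<d-2$.

These facts prove \eqref{mom} for $r<d$. For $r=d$, only the term $b=d-2$ precedes the error. In it each variable must be differentiated exactly once, since $\langle g\rangle=0$. This gives $\theta M^{-1}\sum_j\prod_{i\in S}h_{ij}$, which is the main term in \eqref{mom}. Finally, if $d$ is even and $r=d+1$, the moment vanishes by the symmetry of $\xi$.

\subsection*{The recorded neurons are far from uniform}

Let $\pi_0$ be the uniform law on $\{-1,1\}^O$, and order $O$ arbitrarily. Let $\mathcal Z_i$ be the number of $d$-subsets $S$ of $O$ with sum zero and last element $i$. Let $P_i$ be the sum of the corresponding monomials $x^{S\setminus i}$. By \eqref{mom}, for large $M$,
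$$
\mu[x_iP_i]\ge\tfrac12\theta\mathcal Z_i,\qquad\sum_{U\subset O,\ |U|<d}\mu[x^U]^2\le C .
$$
The second bound and the Cauchy--Schwarz inequality give $\sum_A\mu[\partial_AP_i]^2\le C\mathcal Z_i$. By \eqref{iter} with $s=d$, we get $\mu[P_i^2]\le C\mathcal Z_i$. The chain rule and Pinsker's inequality then give
$$
\KL(\mu_O\|\pi_0)\ge\frac12\sum_i\mu\big[\mu[x_i|x_{<i}]^2\big]\ge\frac12\sum_{i:\,\mathcal Z_i>0}\frac{\mu[x_iP_i]^2}{\mu[P_i^2]}\ge c\,\theta^2\mathcal Z,
\qquad\mathcal Z=\sum_i\mathcal Z_i .
$$
There are of order $M^{d-1}$ zero-sum $d$-subsets of $\mathbb F_2^a$, so $\E\mathcal Z\asymp p^dM^{d-1}\to\infty$. At most $M^{d-b-1}$ of them contain $b<d$ given elements. Hence $\Var\mathcal Z/(\E\mathcal Z)^2\le C/\E\mathcal Z+C/(pM)\to0$. With probability tending to one, therefore,
\begin{equation}\label{far}
\KL(\mu_O\|\pi_0)\ge cNp^d .
\end{equation}

\subsection*{The MaxEnt model stays close to uniform}

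For a polynomial with $\pi_0[Q]=0$, put $\Lambda(Q)=\log\pi_0[e^Q]\ge0$ and $\|Q\|_2=\pi_0[Q^2]^{1/2}$. By definition,
\begin{equation}\label{gain}
\KL(\mu_O\|\pi_0)-\cE_k=\sup_{\deg Q\le k,\ \pi_0[Q]=0}\big(\mu[Q]-\Lambda(Q)\big).
\end{equation}
We use the two bounds
\begin{equation}\label{two}
\max Q\le\Lambda(Q)+|O|\log2,\qquad\|Q\|_2\le C(1+\Lambda(Q)).
\end{equation}
The first follows by keeping one term of $\pi_0[e^Q]$. For the second, use Bonami's inequality $\pi_0[Q^4]\le9^k\|Q\|_2^4$ \cite{od}. With H\"older's inequality it gives $\pi_0[Q_+]=\frac12\pi_0[|Q|]\ge c\|Q\|_2$. The Paley--Zygmund inequality then gives $\pi_0(Q\ge c\|Q\|_2)\ge c$, and the bound follows.

Let $\rho$ be the law of the pattern $(h_{ij})_{i\in O}$ for a uniformly chosen $j$. For even $d$, multiply this pattern by an independent fair sign. Then $\rho[x^S]$ is the indicator that $S$ has sum zero and, for even $d$, even size. So \eqref{mom} can be rewritten as
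$$
\mu[x^S]=\theta\rho[x^S]+O(M^{-|S|/2}),\qquad1\le|S|\le d^* .
$$
Indeed, the additional terms occur only when $|S|\le d-2$, and there $\theta=O(M^{-|S|/2})$. The squares of the errors, summed over $S\subset O$, total $O(p)$. For $\deg Q\le d^*$ we deduce that
$$
\mu[Q]\le\theta\max Q+C\sqrt p\,\|Q\|_2 .
$$
Both $\theta$ and $p$ tend to zero. Equations \eqref{gain} and \eqref{two} therefore give
\begin{equation}\label{near}
\KL(\mu_O\|\pi_0)-\cE_{d^*}\le C(\theta n+\sqrt p).
\end{equation}
The right side is $O(n/\sqrt N)$ for $d=3$, and $O(\sqrt p)$ for even $d$. For $d=3$ and $\deg Q\le2$, the main term in \eqref{mom} is absent, and the same argument gives $\KL(\mu_O\|\pi_0)-\cE_2\le C\sqrt p$. Finally $\cE_1\le\KL(\mu_O\|\pi_0)$. Together with \eqref{far} and $Np^d\to\infty$, these inequalities prove Theorem \ref{thm2}.\qed

\section*{V. ANSWER TO QUESTION 3 AND CONCLUSION}

Call $\alpha<1$ admissible at order $k$ if, for every $\delta$, there is $w_0>0$ such that $\cE_k\to0$ in probability along every sequence of networks with $w\le w_0$ and $n\le N^\alpha$. Let $\alpha_k$ be the supremum of the admissible exponents. It is nondecreasing in $k$.

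At order one, the chain-rule argument of Section IV, with $P_i=\sum_{j<i}\kappa_{ij}(x_j-m_j)$ and \eqref{poinc}, gives for every network of Theorem \ref{thm1}
\begin{equation}\label{e1}
\cE_1\ge\frac18\sum_{i,j\in O,\ j<i}\kappa_{ij}^2 .
\end{equation}
For a network of disjoint triples, each with one cell driving the other two, the right side diverges when $n\gg\sqrt N$. With Theorems \ref{thm1} and \ref{thm2}, we obtain
$$
\boxed{\ \alpha_1=\tfrac12,\qquad\alpha_2=\tfrac23,\qquad\alpha_3=\alpha_4=\alpha_5=\tfrac34,\qquad
\alpha_{2m}\le\alpha_{2m+1}\le1-\tfrac1{2m}\quad(m\ge2).\ }
$$
Thus $\alpha_k=k/(k+1)$ if and only if $k\le3$.

Section IV shows why the sequence breaks. In the network with $d=4$, a polynomial of degree four approximates the exact potential with vanishing mean square error as long as $n\ll N^{4/5}$. But the fourth moments can also be produced, to leading order, by giving a total probability of order $1/N$ to patterns aligned with the synapses of a single input. This costs almost no entropy. For $N^{3/4}\ll n\ll N$, the models of order four and five reproduce all their constraints, yet they improve on the independent model by $o(1)$ while their error diverges. The triplet model fails abruptly for the same reason. In the network with $d=3$, its error tends to zero for $n\ll N^{3/4}$. For $N^{3/4}\ll n\ll N$, equation \eqref{low3} gives $\cE_3/\cE_1\to1$ and $\cE_3\gg N^{1/4}$.

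On the positive side, random sampling is enough to explain the efficiency of pairwise models in weakly coupled networks. Suppose that $\sum_{i<j}\kappa_{ij}^2\ge cN$ over the whole network, as happens when typical correlations are of order $N^{-1/2}$. Then \eqref{main} and \eqref{e1} give
$$
\frac{\E\,\cE_2}{\E\,\cE_1}=O\Big(\frac nN\Big).
$$
The Ising model thus captures almost all of the multi-information whenever a small fraction of the network is recorded, however many spikes fall in one bin. This holds even if all the coefficients computed in \cite{cc} are nonzero. In this regime, a good pairwise fit is not evidence of a special organization of the synapses.

Our results concern equal-time patterns, random sampling and weak coupling. The assumptions do not cover the integrate-and-fire model with reset studied in \cite{cc}. The lower bounds come from explicit networks, and we have not shown that they hold for typical random synapses. The exact values of $\alpha_k$ for $k\ge6$ also remain open.

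\end{document}
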